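\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\piref}{\pi_{\mathsf{ref}}}
\newcommand{\pistar}{\pi^\star}
\newcommand{\rhat}{\widehat r}
\newcommand{\rstar}{r^\star}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\R}{\mathfrak R}
\newcommand{\Ravg}{\overline{\mathfrak R}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ITP}{\texttt{InferenceTimePessimism}}
\newcommand{\RBoN}{\texttt{PowerLawBoN}}

\title{What Are Reward Scores Worth Beyond Their Order?\\
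Calibration and Randomization in Inference-Time Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal guarantees for expected reward in inference-time alignment assume that the
reward model is numerically accurate, while Best-of-N uses only the order of its
scores. We ask how much the numbers are worth. Let the comparator have coverage $C$,
and let the reward model have root-mean-squared error $\eps$ after an \emph{unknown}
monotone transformation whose slope varies by a factor of at most $\kappa$. For
calibrated scores, \citet{huang} showed that the optimal regret is of order
$\eta=\sqrt{C\eps^2}$, and that Best-of-N with any fixed $N$ is limited to the rate
$\eps^{2/3}$. We determine the minimax regret for every $\kappa\in[1,\infty]$.
\begin{enumerate}
\item On a single prompt it is $\Theta(\eta\sqrt{\min\{\kappa,\log(1/\eta)\}})$.
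The second branch is attained by ordinary Best-of-N with $N$ \emph{drawn from a power
law}. Randomizing $N$ thus improves the rate from $\eps^{2/3}$ to
$\eps\sqrt{\log(1/\eps)}$, and no rank-based algorithm has a better rate.
\item When coverage and error are bounded only on average over prompts, it is
$\Theta(\min\{\sqrt\kappa\,\eta,\ \eta^{2/3}\})$. Here calibration has polynomial
value, and without it Best-of-N with a fixed $N$ is minimax optimal.
\end{enumerate}
We also find leading constants, the optimal tradeoff between regret, expected compute
and worst-case compute for uncalibrated scores, and the cost of not knowing whether
the scores are calibrated.
\end{abstract}

\section{Introduction}

Best-of-N sampling draws $N$ responses from a base policy and returns the one that a
reward model scores highest \citep{stiennon}. It is simple and effective, but for
large $N$ it exploits the errors of the reward model \citep{gao}. \citet{huang}
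quantified this weakness. If the reward model has mean-squared error $\eps^2$ and
the comparator has coverage coefficient $C$, the best possible regret is of order
$\sqrt{C\eps^2}$, a benchmark that they call the skyline. Their algorithm \ITP{}
attains it. For every fixed $N$, in contrast, Best-of-N has worst-case regret
$\widetilde\Omega(\eps^{2/3})$, even when $C$ is logarithmic in $1/\eps$.

The two algorithms use different information. \ITP{} weights responses by a truncated
linear function of their scores, so it relies on score differences being meaningful.
Best-of-N is unchanged by any strictly increasing transformation of the scores. This
distinction matters because reward models often report quality on the wrong scale.
For example, a preference logit may be used to select for the probability of a
correct answer. The existing separation does not tell us whether Best-of-N loses
because it ignores the numbers or because it uses the ranks badly. Nor does it tell
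us how well calibrated the numbers must be before they help.

\paragraph{Our framework.}
We keep the objective, coverage coefficient and error metric of \citet{huang}, and
add one parameter.

\begin{center}
\fbox{\parbox{0.92\linewidth}{\textbf{Alignment with miscalibrated scores.}
Given a base policy $\piref$ and a reward model $\rhat$, return a response with high
true reward $\rstar$. It is known only that $\rstar$ is close to $g\circ\rhat$ in
mean square for \emph{some} nondecreasing link $g$ whose slope varies by a factor of
at most $\kappa$.}}
\end{center}

At $\kappa=1$ the scores are calibrated up to a shift. At $\kappa=\infty$ only their
order is meaningful. We ask two questions.
\begin{itemize}
\item[\textbf{Q1:}] \textbf{Regret.} \emph{How does the optimal regret depend on
$\kappa$, and when does it pay to look beyond ranks?}
\item[\textbf{Q2:}] \textbf{Compute.} \emph{How many samples does it take to do
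without calibration?}
\end{itemize}

\subsection{Contributions}

Table~\ref{tab} summarizes the answer to Q1.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & Calibrated & General $\kappa$ & Order only\\
 & \citep{huang} & (this work) & (this work)\\
\midrule
One prompt & $\eta$ & $\eta\sqrt{\min\{\kappa,\log(1/\eta)\}}$ & $\eta\sqrt{\log(1/\eta)}$\\
Average over prompts & $\eta$ & $\min\{\sqrt\kappa\,\eta,\ \eta^{2/3}\}$ & $\eta^{2/3}$\\
\bottomrule
\end{tabular}
\caption{Minimax regret up to absolute constants, where $\eta=\sqrt{C\eps^2}$.}
\label{tab}
\end{table}

\paragraph{The value of calibration (Section~\ref{sec:framework}).}
Our lower bounds hold for all algorithms, with unlimited computation. For $\kappa=\infty$
the single-prompt minimax regret is asymptotic to
$\eps\sqrt{\frac12(C-1)\log(1/\eps)}$. For fixed $\kappa\ge2$, large $C$ and small
$\eps$, the skyline is multiplied by $\kappa/(2\sqrt{\kappa-1})$. In the same limit,
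miscalibration by a factor of at most two costs nothing.

\paragraph{Best-of-N with a random $N$ (Section~\ref{sec:bon}).}
Drawing $N$ from a truncated law with tail $\mathbb P(N>n)\approx\sqrt{C/n}$ brings
Best-of-N within $\sqrt{\log(1/\eta)}$ of the skyline, with no calibration. The expected
number of samples is $O(\sqrt C/\eps)$, which is within the budget of \ITP. We prove
that, without calibration, Best-of-N with a random $N$ is minimax optimal under
\emph{every} pair of expected and worst-case sample budgets.

\paragraph{Pessimism under miscalibration (Section~\ref{sec:itp}).}
A retuned \ITP{} attains the optimal rate whenever $\kappa$ is below the crossover in
Table~\ref{tab}. However, every algorithm that attains the calibrated skyline has
constant regret on some reward model that makes no ranking mistakes. We determine the
tradeoff between these two guarantees.

\subsection{Related Work}

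The closest work is \citet{huang}, whose model and algorithm we build on.
\citet{sriraman} observe that squared error lacks the scale invariance of Best-of-N.
They respond by replacing both the objective and the error metric with win-rate
versions, under which a fixed $N$ is optimal up to a logarithm. We keep expected
reward and squared error, for which a fixed $N$ is polynomially suboptimal even among
rank-based algorithms. \citet{hsu} interpolate between KL and $\chi^2$ regularization
according to the tail of the numerical scores.

Randomizing $N$ is not itself new. \citet{khalaf} use a Poisson sample size to
approximate the KL-regularized policy, and random numbers of repetitions are a
standard tool in private selection \citep{liu,papernot}. These works do not study
regret under coverage, and our improvement comes from a heavy tail with a specific
exponent. The description of Best-of-N through score quantiles is well known
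\citep{beirami,bonbon,infalign,guitail}, and quantile-based selection was proposed as
a safeguard by \citet{taylor}. Comparing ordinal with cardinal information is the theme
of distortion in social choice \citep{procaccia}, which \citet{golz} apply to
training-time alignment with heterogeneous preferences. One of our lower bounds uses
Ramsey's theorem to make an algorithm order-invariant, a technique of \citet{moran}
that \citet{correa} use for prophet inequalities.

\section{A Statistical Framework for Miscalibrated Rewards}
\label{sec:framework}

Fix a prompt and omit it from the notation. The base policy $\piref$ is a distribution
on a countable set $\mathcal Y$, and $\rhat,\rstar:\mathcal Y\to[0,1]$. For a policy
$\pi$, let $J(\pi)=\E_{y\sim\pi}[\rstar(y)]$ and
$\mathcal C^\pi=\E_{y\sim\pi}[\pi(y)/\piref(y)]$. The regret of an algorithm with
output law $\widehat\pi$ against a comparator $\pistar$ is
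$\Reg=J(\pistar)-J(\widehat\pi)$. As in \citet{huang}, the comparator need not be
optimal. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner
product of $L^2(\piref)$.

\begin{definition}[Miscalibration]
For $1\le\kappa<\infty$, let $\mathcal G_\kappa$ consist of the functions
$g:[0,1]\to\mathbb R$ with
\[
 t-s\le g(t)-g(s)\le\kappa(t-s)\qquad\text{for all }s\le t.
\]
Let $\mathcal G_\infty$ consist of all nondecreasing functions. A
\emph{$(C,\eps,\kappa)$-instance} is a tuple $(\piref,\rhat,\rstar,\pistar)$ with
$\mathcal C^{\pistar}\le C$ and $\|\rstar-g\circ\rhat\|\le\eps$ for some
$g\in\mathcal G_\kappa$. It is \emph{calibrated} if $g$ can be taken to be the identity.
\end{definition}

The lower slope bound of one only fixes the units of the scores. Calibrated instances
are the setting of \citet{huang}.

\paragraph{Minimax regret.}
Let $\R_\kappa(C,\eps)$ be the infimum over algorithms of the worst-case regret on
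$(C,\eps,\kappa)$-instances. The algorithm knows $C,\eps,\kappa$ and all of $\piref$
and $\rhat$, but not $g,\rstar$ or $\pistar$. This strengthens the lower bounds. The
optimal rates will be attained using only samples and their scores.

We also consider prompts $x\sim\mu$, with $\mu$ known. Here the regret, the coverage
coefficient and the squared error are each averaged over $x$, and one link is shared
by all prompts. We denote the minimax regret by $\Ravg_\kappa(C,\eps)$. Clearly
$\Ravg_\kappa\ge\R_\kappa$. Our upper bounds remain valid if the link depends on the
prompt.

\paragraph{Additional notation.}
Throughout, $\eta=\sqrt{C\eps^2}$ and $V=C-1$. Logarithms are natural unless a base
is shown. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

\subsection{The Skyline at Every Level of Calibration}

\begin{theorem}[Minimax rates]\label{thm:rates}
For all $C\ge2$, $\eta\in(0,1/3]$ and $\kappa\in[1,\infty]$,
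\[
 \R_\kappa(C,\eps)\asymp\eta\sqrt{\min\{\kappa,\log(1/\eta)\}},
 \qquad
 \Ravg_\kappa(C,\eps)\asymp\min\bigl\{\sqrt\kappa\,\eta,\ \eta^{2/3}\bigr\}.
\]
\end{theorem}

On one prompt, the numbers stop helping as soon as the miscalibration reaches
$\log(1/\eta)$. Across prompts they keep helping until $\kappa\asymp\eta^{-2/3}$. The
reason is that a comparator can spend its average coverage on the few prompts where
the stakes are high. Calibrated scores identify these prompts. Ranks do not, even
if responses to different prompts can be compared.

For the leading constants, define
\[
 \Gamma_\kappa=1\quad(1\le\kappa\le2),\qquad
 \Gamma_\kappa=\frac{\kappa}{2\sqrt{\kappa-1}}\quad(2\le\kappa<\infty).
\]

\begin{theorem}[Leading constants]\label{thm:constants}
Fix $C\ge2$ and let $\eps\to0$. Then
\[
 \R_\infty(C,\eps)=(1+o(1))\,\eps\sqrt{\tfrac12(C-1)\log(1/\eps)},
\]
and for every fixed $\kappa<\infty$,
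\[
 (1-o(1))\,\Gamma_\kappa\,\eps\sqrt{C-1}\ \le\ \R_\kappa(C,\eps)\ \le\
 \Ravg_\kappa(C,\eps)\ \le\ \Gamma_\kappa\,\eps\sqrt C.
\]
\end{theorem}

\begin{remark}[Rank-based algorithms on calibrated instances]\label{rem:rank}
Call an algorithm \emph{rank-based} if its behavior is unchanged by strictly increasing
transformations of $\rhat$. Given a $(C,\eps,\infty)$-instance, clip its link $g$ to
$[0,1]$ and replace $\rhat$ by $(1-\xi)g\circ\rhat+\xi\rhat$ for a small $\xi>0$. The
order is unchanged, and the new instance is calibrated with error at most $\eps+\xi$.
Our lower bounds for $\kappa=\infty$ therefore apply to rank-based algorithms in the
original model of \citet{huang}. In that model, ignoring the numbers costs a factor
of order $\sqrt{\log(1/\eta)}$ on one prompt and $\eta^{-1/3}$ across prompts.
\end{remark}

\begin{remark}[Proof technique]
The single-prompt lower bounds use a staircase of scores whose steps lie at
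geometrically spaced quantiles. The link stretches a hidden set of steps. The reward
error cancels the stretching on average, so every response has the same mean true
reward under the prior, while a comparator that knows the hidden steps gains. The slope
constraint allows about $\kappa$ steps per stretched step, and bounded rewards allow
about $\log(1/\eta)$ steps. Putting the steps on different prompts raises the second
limit to $\eta^{-2/3}$.
\end{remark}

\section{Understanding Best-of-N with a Random Sample Size}
\label{sec:bon}

\subsection{The Algorithm and Its Guarantee}

Algorithm~\ref{alg} chooses $N$ before seeing any response and then runs Best-of-N. The
parameter $\delta$ is a target bias. The default for the second parameter is
$\alpha=\delta$. Larger values reduce the worst-case sample size, and $\alpha=1$ makes
$N$ deterministic.

\begin{algorithm}[h]
\caption{Best-of-N with a power-law sample size (\RBoN)}\label{alg}
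\begin{algorithmic}[1]
\Statex \textbf{input:} Base policy $\piref$, reward model $\rhat$, coverage bound $C$,
parameters $0<\delta\le\alpha\le1$.
\State Draw $Z\sim\mathrm{Unif}(0,1)$. Set $L=Z^{-2}$ if $Z>\alpha$, and
$L=1/(\alpha\delta)$ otherwise.
\State Set $N=\lceil C(L+3\log(1/\delta))\rceil$ and draw $y_1,\dots,y_N\sim\piref$
independently.
\State \textbf{return} a response with the largest $\rhat(y_i)$, breaking ties uniformly
at random.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantee for \RBoN]\label{thm:rbon}
On every $(C,\eps,\infty)$-instance, Algorithm~\ref{alg} satisfies
\[
 \Reg\le4\delta+\eta\sqrt{2+\alpha/\delta+5\log(1/\delta)},\qquad
 \E N\le\frac{5C}{\delta},\qquad N\le\frac{5C}{\alpha\delta}.
\]
In particular, $\alpha=\delta=\eta\le1/3$ gives $\Reg\lesssim\eta\sqrt{\log(1/\eta)}$
and $\E N\le5\sqrt C/\eps$.
\end{theorem}

\paragraph{Overview of analysis.}
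A comparator can put mass about $\sqrt{Cp}$ on the top $p$-fraction of responses.
Best-of-N with a fixed $N$ puts mass about $Np$ there when $p$ is small, so it falls
behind at some scale. If instead $N\ge1/p$ with probability about $\sqrt{Cp}$, it keeps
up at all scales at once. Meanwhile, the coverage coefficient of the output, which
controls reward hacking, is at most
\[
 \E\min\{N,N'\}=\sum_{n\ge1}\mathbb P(N\ge n)^2,
\]
where $N'$ is an independent copy of $N$. For a tail of order $\sqrt{C/n}$ this sum
grows only logarithmically. The lower bound of \citet{huang} does not apply because its
hard instance depends on $N$.

For a fixed $N$, the same analysis removes the logarithm from Theorem~3.1 of
\citet{huang}. We need this form to match the lower bound across prompts.

\begin{proposition}[Fixed $N$]\label{prop:fixed}
With $\kappa=\infty$, on one prompt or on average over prompts, Best-of-N has
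$\Reg\le C/N+\eps\sqrt{C+N}$. If $\eta\le1$ and $N=\lceil C\eta^{-2/3}\rceil$, then
$\Reg\le3\eta^{2/3}$.
\end{proposition}

By Theorem~\ref{thm:rates} and Remark~\ref{rem:rank}, tuned Best-of-N is therefore
rate-optimal across prompts if and only if $\kappa\gtrsim\eta^{-2/3}$.

\subsection{A Rank Rule with the Optimal Constant}

Define the distribution function
\begin{equation}\label{eq:phi}
 \phi(p)=p+\sqrt{Vp(1-p)}\quad(0\le p\le1/C),\qquad \phi(p)=1\quad(1/C\le p\le1).
\end{equation}
The \emph{envelope rule} draws $Q$ from $\phi$ and returns a response at upper quantile
$Q$ of the score distribution, with ties ordered at random. It does not need to know
$\eps$.

\begin{proposition}[Guarantee for the envelope rule]\label{prop:env}
On every $(C,\eps,\infty)$-instance with $C\ge2$ and $\eta\in(0,1]$, the envelope rule has
\[
 \Reg\le\eps\sqrt{\tfrac12V\log(1/\eta)}+3\eta.
\]
Returning the $\lceil nQ\rceil$-th best of $n$ samples converges to this rule in total
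variation as $n\to\infty$, uniformly over instances.
\end{proposition}

\subsection{Compute-Optimality}

A \emph{selection algorithm with budget $(B,M)$} draws responses from $\piref$ one at a
time and observes each response, its score and its likelihood. It has no other access to
the instance. It stops adaptively after $T$ draws and returns one of them. We require
$\E T\le B$ and $T\le M$ on every instance, where $1\le B\le M$ and $M$ is an integer.
The algorithm need not be rank-based.

\begin{theorem}[Regret, expected compute and worst-case compute]\label{thm:budget}
For $C\ge2$ and $\eta\in(0,1/3]$, the minimax regret of selection algorithms with budget
$(B,M)$ on $(C,\eps,\infty)$-instances is, up to absolute constants,
\[
 \min\left\{1,\ \ \eta\sqrt{\log(1/\eta)}+\frac CB+\sqrt\eta\,\Bigl(\frac CM\Bigr)^{1/4}\right\}.
\]
This rate is attained by Best-of-N with a random $N$ chosen before sampling.
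\end{theorem}

Thus adaptive stopping, likelihoods, and returning a response other than the best one
improve the worst-case regret by at most a constant factor. The optimal rate is attained
exactly when
\[
 B\gtrsim\frac{\sqrt C}{\eps\sqrt{\log(1/\eta)}}
 \qquad\text{and}\qquad
 M\gtrsim\frac1{\eps^2\log^2(1/\eta)}.
\]
With calibrated scores, a hard cap of $\widetilde O(\sqrt C/\eps)$ suffices
\citep{huang}. Losing calibration does not increase the expected compute, but it
nearly squares the dependence of the worst-case compute on $1/\eps$.

\section{Inference-Time Pessimism under Miscalibration}
\label{sec:itp}

For $\beta>0$, the $\chi^2$-regularized policy of \citet{huang} is
$\pi^\chi_\beta(y)=\piref(y)(\rhat(y)-\lambda)_+/\beta$, where $\lambda$ normalizes the
policy. \ITP{} finds the value $\widehat\lambda$ that normalizes the empirical
distribution of $N$ samples. It then draws up to $N$ fresh responses and accepts each
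with probability $(\rhat(y)-\widehat\lambda)_+/(1-\widehat\lambda)$. It returns the first
accepted response, or a draw from $\piref$ if there is none.

\begin{theorem}[Guarantee for pessimism]\label{thm:itp}
For $\kappa<\infty$, on one prompt or on average over prompts, $\pi^\chi_\beta$ satisfies
\[
 \Reg\le\beta\,\Gamma_\kappa^2C+\frac{\eps^2}{4\beta}.
\]
The right side equals $\Gamma_\kappa\eta$ at $\beta=\eps/(2\Gamma_\kappa\sqrt C)$. For
$\beta\le1$, the regret of \ITP{} is at most twice the right side plus $3e^{-N\beta/18}$.
\end{theorem}

We now have optimal algorithms for calibrated and for uncalibrated scores. The last
result shows that one algorithm cannot be optimal for both. Call an instance
\emph{perfectly ranked} if it is a $(C,0,\infty)$-instance, so that $\rstar$ is a
nondecreasing function of $\rhat$.

\begin{theorem}[Unknown calibration]\label{thm:tradeoff}
Let $C\ge2$ and $0<\eta\le\delta\le1/8$.
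\begin{enumerate}
\item If an algorithm has regret at most $\delta$ on all perfectly ranked instances, then
on some calibrated instance with error at most $\eps$ its regret, even against $\piref$,
is at least $\frac18\eps\sqrt{V\lfloor\log_2(1/(4\delta))\rfloor}$.
\item Draw one response from $\pi^\chi_\beta$ with $\beta=\eps/\sqrt C$ and one from
\RBoN{} with $\alpha=\delta$, and return the one with the higher score. The regret is at
most $4\delta$ on perfectly ranked instances, and at most
$\eta(2+\sqrt{2+5\log(1/\delta)})$ on calibrated instances with error at most $\eps$.
\end{enumerate}
\end{theorem}

For a sufficiently large constant $K$ and $\eta\to0$, consider the algorithms with regret
at most $K\eta$ on calibrated instances. The best worst-case regret that they can have on
perfectly ranked instances is $e^{-\Theta(K^2)}$, which does not vanish with $\eps$.

\section{Conclusion}

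On a single prompt with known coverage, all but a factor $\sqrt{\log(1/\eta)}$ of the
suboptimality of Best-of-N comes from fixing $N$. Calibrated scores give polynomial gains
in two other ways: they bound worst-case compute, and they reveal which prompts deserve
aggressive optimization. Several questions remain.
\begin{itemize}
\item \emph{The constant at the crossover.} We know the rate, but not the leading constant,
when $\kappa$ is comparable to $\log(1/\eps)$.
\item \emph{Learning the link.} True-reward labels can reduce $\kappa$. It is not clear how
many are needed, or at which score quantiles they should be collected.
\item \emph{Empirical behavior.} Our guarantees are worst-case bounds in expectation, and we
have not run experiments. Whether a heavy-tailed $N$ helps at practical error levels is open.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem[Balashankar et al.(2024)]{infalign} A. Balashankar et al. InfAlign:
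Inference-aware language model alignment. arXiv:2412.19792, 2024.
\bibitem[Beirami et al.(2024)]{beirami} A. Beirami et al. Theoretical guarantees on the
best-of-n alignment policy. arXiv:2401.01879, 2024.
\bibitem[Correa et al.(2019)]{correa} J. Correa, P. D\"utting, F. Fischer, and K. Schewior.
Prophet inequalities for i.i.d.\ random variables from an unknown distribution. \emph{EC}, 2019.
\bibitem[Gao et al.(2023)]{gao} L. Gao, J. Schulman, and J. Hilton. Scaling laws for reward
model overoptimization. \emph{ICML}, 2023.
\bibitem[G\"olz et al.(2025)]{golz} P. G\"olz, N. Haghtalab, and K. Yang. Distortion of AI
alignment: Does preference optimization optimize for preferences? Preprint, 2025.
\bibitem[Gui et al.(2026)]{guitail} C. Gui, Y. Shao, L. Li, J. Guo, and M. Wang. Whether or
where? Tail calibration signals finite-budget reward hacking in Best-of-N selection.
arXiv:2610.34375, 2026.
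\bibitem[Gui et al.(2024)]{bonbon} L. Gui, C. G\^arbacea, and V. Veitch. BoNBoN alignment
for large language models and the sweetness of best-of-n sampling. \emph{NeurIPS}, 2024.
\bibitem[Hsu et al.(2026)]{hsu} H. Hsu, E. Lei, and C.-F. Chen. Best-of-Tails: Bridging
optimism and pessimism in inference-time alignment. arXiv:2603.06797, 2026.
\bibitem[Huang et al.(2025)]{huang} A. Huang, A. Block, Q. Liu, N. Jiang, A. Krishnamurthy,
and D. J. Foster. Is Best-of-N the best of them? Coverage, scaling, and optimality in
inference-time alignment. arXiv:2503.21878, 2025.
\bibitem[Khalaf et al.(2025)]{khalaf} H. Khalaf, C. Mayrink Verdun, A. Oesterling,
H. Lakkaraju, and F. du Pin Calmon. Inference-time reward hacking in large language models.
\emph{NeurIPS}, 2025.
\bibitem[Liu and Talwar(2019)]{liu} J. Liu and K. Talwar. Private selection from private
candidates. \emph{STOC}, 2019.
\bibitem[Lorentz(1953)]{lorentz} G. G. Lorentz. \emph{Bernstein Polynomials}. University of
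Toronto Press, 1953.
\bibitem[Moran et al.(1985)]{moran} S. Moran, M. Snir, and U. Manber. Applications of
Ramsey's theorem to decision tree complexity. \emph{Journal of the ACM}, 1985.
\bibitem[Papernot and Steinke(2022)]{papernot} N. Papernot and T. Steinke. Hyperparameter
tuning with R\'enyi differential privacy. \emph{ICLR}, 2022.
\bibitem[Procaccia and Rosenschein(2006)]{procaccia} A. D. Procaccia and J. S. Rosenschein.
The distortion of cardinal preferences in voting. \emph{Cooperative Information Agents}, 2006.
\bibitem[Sriraman and Block(2026)]{sriraman} V. Sriraman and A. Block. Revisiting the
(sub)optimality of Best-of-N for inference-time alignment. arXiv:2603.05739, 2026.
\bibitem[Stiennon et al.(2020)]{stiennon} N. Stiennon et al. Learning to summarize with
human feedback. \emph{NeurIPS}, 2020.
\bibitem[Taylor(2016)]{taylor} J. Taylor. Quantilizers: A safer alternative to maximizers
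for limited optimization. \emph{AAAI Workshop on AI, Ethics, and Society}, 2016.
\end{thebibliography}

\appendix
\part*{Proofs}

We identify a policy with its density relative to $\piref$. The density of the comparator
is $w$, so $\|w\|^2=\mathcal C^{\pistar}$.

\section{Quantile Policies}\label{app:quantile}

\subsection{Background}

Draw $y\sim\piref$ and an independent $\zeta\sim\mathrm{Unif}(0,1)$. The upper quantile
\[
 U=\piref\{y':\rhat(y')>\rhat(y)\}+\zeta\,\piref\{y':\rhat(y')=\rhat(y)\}
\]
is uniform on $(0,1)$. For a probability density $h$ on $(0,1)$, the \emph{quantile policy}
$h$ reweights the law of $(y,\zeta)$ by $h(U)$ and returns $y$. Write $H(p)=\int_0^ph$.
The envelope rule is the quantile policy with $H=\phi$.

Let $A\subseteq\mathcal Y$ have $\piref(A)=p\in(0,1)$, and put
$\psi_A=(\one_A-p)/\sqrt{p(1-p)}$. This function has mean zero and norm one. Since
$\|w-1\|\le\sqrt V$, Cauchy--Schwarz gives the standard bound
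\begin{equation}\label{eq:envelope}
 \pistar(A)=p+\sqrt{p(1-p)}\,\langle w-1,\psi_A\rangle
 \le\phi(p)\le\min\{1,\sqrt{Cp}\}.
\end{equation}
The last step uses $\sqrt p+\sqrt{V(1-p)}\le\sqrt{1+V}$. If $p\le1/C$, then
$w=1+\sqrt V\psi_A$ is nonnegative, has coverage $C$, and attains $\pistar(A)=\phi(p)$.

\subsection{Supporting Lemmas}

\begin{lemma}[Regret of a quantile policy]\label{lem:quantile}
Let $C\ge1$, and suppose that $H\ge\phi-b$ on $[0,1]$. On each $(C,\eps,\infty)$-instance
there is a function $\Delta$ with $|\Delta|\le1$ and $\|\Delta\|\le\eps$ such that
\[
 \Reg\le b+\E[(w(y)-h(U))\Delta(y)]\le b+\eps\Bigl(C+\int_0^1h^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $f$ be $g\circ\rhat$ clipped to $[0,1]$, and let $\Delta=\rstar-f$. Clipping does not
increase the error. The set $A_t=\{f>t\}$ is an upper level set of $\rhat$, so it agrees
almost surely with $\{U\le\piref(A_t)\}$. By \eqref{eq:envelope},
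\[
 \E[(w(y)-h(U))f(y)]=\int_0^1\bigl[\pistar(A_t)-H(\piref(A_t))\bigr]dt\le b.
\]
This proves the first inequality. The second follows from Cauchy--Schwarz and
$(w-h)^2\le w^2+h^2$, which holds because $w,h\ge0$.
\end{proof}

\begin{lemma}[Best-of-N as a quantile policy]\label{lem:mix}
Let $N\ge1$ be independent of the responses, and let $N'$ be an independent copy.
Best-of-N is a quantile policy with
\[
 H(p)=1-\E(1-p)^N\ge1-\E e^{-pN},\qquad \int_0^1h^2\le\E\min\{N,N'\}.
\]
\end{lemma}

\begin{proof}
With uniform tie-breaking, the algorithm returns the draw with the smallest $U$. Hence
$h(u)=\E[N(1-u)^{N-1}]$ and $\int h^2=\E[NN'/(N+N'-1)]$. The denominator is at least
$\max\{N,N'\}$.
\end{proof}

We will also use two elementary inequalities:
\begin{equation}\label{eq:elem}
 1-e^{-z}\ge\frac z{1+z}\quad(z\ge0),\qquad
 \frac{v^2}{\gamma+v^2}\ge v-\gamma\quad(0\le v\le1,\ \gamma>0).
\end{equation}
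The second is equivalent to $\gamma^2-\gamma v(1-v)+v^2(1-v)\ge0$, and this quadratic in
$\gamma$ has nonpositive discriminant.

\section{Proofs from Section~\ref{sec:framework}}

The upper bounds in Theorems~\ref{thm:rates} and~\ref{thm:constants} follow from
Theorem~\ref{thm:rbon}, Propositions~\ref{prop:fixed} and~\ref{prop:env}, and
Theorem~\ref{thm:itp}, together with $\Gamma_\kappa^2\le\kappa$. The proofs of those four
results do not use this section. Here we prove the lower bounds. Note that
$V\ge C/2\ge1$.

\subsection{The Staircase Construction}\label{app:stairs}

Fix an integer $m\ge1$ and $\rho\in(0,1)$. Let $\mathcal Y=\{0,\dots,m\}$, and define
$\piref$ through its tails $p_j=\piref\{y\ge j\}$ by
\[
 \frac{p_j}{1-p_j}=\frac{\rho^{2j}}V,\qquad j=1,\dots,m.
\]
In particular $p_j\le1/C$. Let $\psi_j=\psi_{\{y\ge j\}}$. Direct computation gives
\begin{equation}\label{eq:psi}
 \psi_j(y)=\begin{cases}\sqrt V\rho^{-j},&y\ge j,\\-\rho^j/\sqrt V,&y<j,\end{cases}
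 \qquad \langle\psi_i,\psi_j\rangle=\rho^{|i-j|}.
\end{equation}
For the inner product, note that the indicators have covariance $p_j(1-p_i)$ when $i\le j$.
Put $\Psi_S=\sum_{j\in S}\psi_j$, $\Psi=\sum_{j=1}^m\psi_j$ and $\sigma=\|\Psi\|/m$. Summing
a geometric series gives
\begin{equation}\label{eq:sigma}
 \sigma^2\le\frac{1+\rho}{(1-\rho)m}.
\end{equation}

Now fix an integer $1\le k<m$, and assume that $k=1$ or $\rho\le1/2$. Let $s=k/m$, and let
\begin{equation}\label{eq:range}
 0<a\le\frac{\rho^m}{4k\sqrt V}.
\end{equation}
For each $k$-element set $S\subseteq\{1,\dots,m\}$, define
\[
 \rhat=\tfrac12+as\Psi,\qquad
 \rstar_S=\tfrac12+a(\Psi_S-s\Psi),\qquad
 w_S=1+\sqrt V\,\frac{\Psi_S}{\|\Psi_S\|}.
\]

\begin{lemma}\label{lem:stairs}
The functions $\rhat$ and $\rstar_S$ take values in $[0,1]$, and $w_S$ is a policy with
coverage $C$. Moreover:
\begin{enumerate}
\item[(a)] For uniformly random $S$, every algorithm has average regret
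$a\sqrt V\,\E_S\bigl[\langle\Psi_S,\Psi_S-s\Psi\rangle/\|\Psi_S\|\bigr]$.
When $k=1$ this equals $a\sqrt V(1-\sigma^2)$.
\item[(b)] For each finite $\theta\in[1,\kappa]$, some link in $\mathcal G_\kappa$ has error
$a\|(1-s(\theta-1))\Psi_S-2s\Psi\|$.
\item[(c)] When $k=1$, some link in $\mathcal G_\infty$ has error $a\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:psi} and \eqref{eq:range}, both $a|\Psi_S|$ and $as|\Psi|$ are at most $1/4$.
Also $\|\Psi_S\|\ge1$ and $\sqrt V\Psi_S\ge-\sum_{j\in S}\rho^j\ge-1$. Thus $w_S\ge0$. It has
mean one and $\|w_S\|^2=1+V$.

(a) The input $(\piref,\rhat)$ does not depend on $S$, and $\E_S\rstar_S(y)=1/2$ for every $y$.
The algorithm therefore has average reward $1/2$. The comparator has reward
$\langle w_S,\rstar_S\rangle$, which gives the formula.

(b) From $y=j-1$ to $y=j$, the function $\psi_j$ increases and the others are constant. Hence
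$\rhat$ is strictly increasing in $y$. The increment of $\rhat+as(\theta-1)\Psi_S$ at step $j$
is $\theta$ times that of $\rhat$ if $j\in S$, and equal to it otherwise. So this function is
$g\circ\rhat$ for a piecewise linear $g$ with slopes in $\{1,\theta\}$. Subtract it from
$\rstar_S$.

(c) The function $1/2+a\Psi_S$ is a nondecreasing function of $\rhat$, and it differs from
$\rstar_S$ by $a\Psi/m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}

\paragraph{One prompt.}
Take $k=1$ and $\rho=1/2$. First let $m=2$, $\theta=1$ and $a=\eps/16$. Then \eqref{eq:range}
holds, the error is at most $3a\le\eps$, and $\sigma^2=3/4$. For every $\kappa$ we obtain
\begin{equation}\label{eq:base}
 \Ravg_\kappa\ge\R_\kappa\ge\eps\sqrt V/64\gtrsim\eta.
\end{equation}
Next let $m=\lfloor\min\{\kappa-1,\log(1/\eta)\}\rfloor$. If $m<6$, then \eqref{eq:base}
suffices. Otherwise take $\theta=m+1$ and $a=\eps\sqrt m/4$. Condition \eqref{eq:range} holds
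because $\eta\sqrt m\,2^m\le\sqrt m(2/e)^m\le1$. By \eqref{eq:sigma}, $\sigma^2\le3/m\le1/2$.
The error in Lemma~\ref{lem:stairs}(b) is $2a\sigma\le\eps$, and the average regret is at least
\[
 \eps\sqrt{mV}/8\gtrsim\eta\sqrt{\min\{\kappa,\log(1/\eta)\}}.
\]

\paragraph{Average over prompts.}
Let $m=\lfloor\min\{\kappa-1,\eta^{-2/3}\}\rfloor$. If $m<2$, use \eqref{eq:base}. Otherwise let
$x$ be uniform on $\{1,\dots,m\}$, let $\mathcal Y=\{0,1\}$, and set
\[
 \piref(1\mid x)=p=\frac1{1+mV},\qquad \tau=\frac{\eps\sqrt{mV}}2\le\frac1{2m},\qquad
 \rhat(x,y)=\tau(x+y).
\]
For $j\in\{1,\dots,m\}$, let $g_j\in\mathcal G_\kappa$ vanish at zero and have slope $m+1$ on
$[\tau j,\tau(j+1)]$ and slope one elsewhere. Define
\[
 \rstar_j(x,y)=g_j(\rhat(x,y))-2\tau y=\tau(x-y)+m\tau\one\{x+y>j\}.
\]
Both $\rhat$ and $\rstar_j$ lie in $[0,2m\tau]\subseteq[0,1]$. The mean-squared error is
$4\tau^2p\le\eps^2$. Let the comparator return $1$ on prompt $j$ and follow $\piref$ elsewhere.
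Its average coverage is $(1/p+m-1)/m=C$.

We have $\rstar_j(x,1)-\rstar_j(x,0)=\tau(m\one\{x=j\}-1)$, which has mean zero for uniform $j$.
Every algorithm therefore has the same average reward as $\piref$. The comparator exceeds the
reward of $\piref$ by $(1-p)\tau(m-1)/m\ge\tau/3$. Hence
\[
 \Ravg_\kappa\ge\eps\sqrt{mV}/6\gtrsim\eta\sqrt{\min\{\kappa,\eta^{-2/3}\}},
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:constants}}

\paragraph{The case $\kappa=\infty$.}
Fix $\rho,\xi\in(0,1)$. Take $k=1$,
\[
 m=\Bigl\lfloor\frac{(1-\xi)\log(1/\eps)}{\log(1/\rho)}\Bigr\rfloor,\qquad
 a=\eps\sqrt{\frac{(1-\rho)m}{1+\rho}}.
\]
Since $\rho^m\ge\eps^{1-\xi}$, condition \eqref{eq:range} holds for small $\eps$. By
\eqref{eq:sigma}, $a\sigma\le\eps$ and $\sigma\to0$. Parts (a) and (c) of
Lemma~\ref{lem:stairs} give
\[
 \liminf_{\eps\to0}\frac{\R_\infty(C,\eps)^2}{V\eps^2\log(1/\eps)}
 \ge\frac{(1-\xi)(1-\rho)}{(1+\rho)\log(1/\rho)}.
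\]
The right side tends to $1/2$ as $\xi\to0$ and $\rho\to1$.

\paragraph{The case $\kappa<\infty$.}
Fix $k,m$ and $\rho\le1/2$, and take $\theta=\kappa$. Choose $a$, proportional to $\eps$, so
that the largest error over $S$ in Lemma~\ref{lem:stairs}(b) equals $\eps$. Then
\eqref{eq:range} holds for small $\eps$. Thus $\liminf_{\eps\to0}\R_\kappa/\eps$ is at least the
ratio of the average regret to the largest error, which does not depend on $a$.

As $\rho\to0$, the Gram matrix in \eqref{eq:psi} tends to the identity. The square of the ratio
therefore tends to
\[
 \frac{Vk(1-s)^2}{k(1-s-\kappa s)^2+4s^2(m-k)}=\frac V{(1-\kappa z)^2+4z},
 \qquad z=\frac s{1-s}.
\]
Here $z$ can be any positive rational. If $\kappa\le2$, let $z\to0$, and the denominator tends to
$1$. If $\kappa>2$, let $z\to(\kappa-2)/\kappa^2$, and it tends to $4(\kappa-1)/\kappa^2$. In both
cases the squared ratio tends to $V\Gamma_\kappa^2$. \qed

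\section{Proofs from Section~\ref{sec:bon}}

\subsection{Proof of Theorem~\ref{thm:rbon}}

\paragraph{Bias.}
Fix $p\in(0,1]$ and let $q=\min\{1,\sqrt{Cp}\}\ge\phi(p)$. We show that $H(p)\ge q-4\delta$. Since
$Cp\ge q^2$, Lemma~\ref{lem:mix} gives
\[
 1-H(p)\le\delta^{3q^2}\,\E e^{-q^2L}.
\]
If $q\ge3/5$, the right side is at most $\delta$ and we are done. Otherwise, by \eqref{eq:elem},
\[
 H(p)\ge\E\frac{q^2L}{1+q^2L}
 =\frac{\alpha q^2}{\alpha\delta+q^2}+\int_\alpha^1\frac{q^2\,dz}{z^2+q^2}
 =\frac{\alpha q^2}{\alpha\delta+q^2}+q\arctan\frac1q-q\arctan\frac\alpha q.
\]
We bound the three terms. Put $v=\min\{1,2q/\alpha\}$ and $\gamma=4\delta/\alpha$. Since
$q\ge\alpha v/2$, the first term is at least
$\alpha v^2/(\gamma+v^2)\ge\alpha v-4\delta$, again by \eqref{eq:elem}. The second is at least $q$
because $\arctan(5/3)>1$. Finally, $q\arctan(\alpha/q)\le\min\{\alpha,2q\}=\alpha v$. Together
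these give $H(p)\ge q-4\delta$.

\paragraph{Reward error.}
Since $\delta\le\alpha$, the variable $L$ is nonincreasing in $Z$. The maximum of two independent
uniform variables has density $2z$. For an independent copy $L'$ of $L$, therefore,
\[
 \E\min\{L,L'\}=\frac{\alpha^2}{\alpha\delta}+\int_\alpha^1\frac{2z}{z^2}\,dz
 \le\frac\alpha\delta+2\log\frac1\delta.
\]
By Lemma~\ref{lem:mix},
\begin{equation}\label{eq:hnorm}
 \int_0^1h^2\le1+C\bigl(\alpha/\delta+5\log(1/\delta)\bigr).
\end{equation}
The regret bound follows from Lemma~\ref{lem:quantile} with $b=4\delta$.

\paragraph{Sample size.}
We have $L\le1/(\alpha\delta)$, $\E L=1/\delta+1/\alpha-1\le2/\delta$, and
$3\log(1/\delta)\le2/\delta$. Both bounds on $N$ follow. \qed

\subsection{Proof of Proposition~\ref{prop:fixed}}

With $q$ as above, Lemma~\ref{lem:mix} and \eqref{eq:elem} give
$H(p)\ge q^2/(C/N+q^2)\ge\phi(p)-C/N$ and $\int h^2\le N$. Lemma~\ref{lem:quantile} proves the
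bound on one prompt. For a distribution of prompts, apply it with the coverage $C(x)$ and error
$\eps(x)$ of each prompt, and use
$\E_x[\eps(x)\sqrt{C(x)+N}]\le\eps\sqrt{C+N}$. The stated $N$ has $C/N\le\eta^{2/3}$ and
$C+N\le3C\eta^{-2/3}$, so the regret is at most $(1+\sqrt3)\eta^{2/3}$. \qed

\subsection{Proof of Proposition~\ref{prop:env}}

The density $h=\phi'$ vanishes on $(1/C,1)$. On $(0,1/C)$ it satisfies
\[
 0\le h(u)=1+\frac{\sqrt V(1-2u)}{2\sqrt{u(1-u)}}\le1+\frac12\sqrt{\frac Vu}.
\]
Apply the first inequality of Lemma~\ref{lem:quantile} with $b=0$. We have
$\langle w,\Delta\rangle\le\eta$. For the remaining term, use $|\Delta|\le1$ on $\{U\le\eps^2\}$
and Cauchy--Schwarz on its complement:
\[
 \E[h(U)|\Delta(y)|]\le\phi(\eps^2)+\eps\Bigl(\int_{\eps^2}^{1/C}h^2\Bigr)^{1/2}
 \le\eta+\eps+\frac\eps2\sqrt{V\log(1/\eta^2)}.
\]
This proves the regret bound.

The rule with $n$ samples is the quantile policy with density
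\[
 h_n(u)=\sum_{i=1}^n\Bigl(\int_{(i-1)/n}^{i/n}h\Bigr)\,n\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i}.
\]
These are the Kantorovich polynomials of $h$, which converge to $h$ in $L^1(0,1)$ for every
integrable $h$ \citep[Chapter~II]{lorentz}. The total variation distance between the output laws is
at most $\frac12\int|h_n-h|$, which does not depend on the instance. \qed

\subsection{Proof of Theorem~\ref{thm:budget}}

\paragraph{Upper bound.}
Let $\delta=\max\{\eta,\ 5C/B,\ \sqrt\eta(C/M)^{1/4}\}$. If $\delta>1$, take $N=1$. Otherwise run
Algorithm~\ref{alg} with $\alpha=\max\{\delta,5C/(\delta M)\}$. We have $\alpha\le1$ because
$\delta\ge5C/M$. By Theorem~\ref{thm:rbon}, both budgets are met, and
\[
 \Reg\le4\delta+\eta\sqrt{3+5\log(1/\eta)}+\frac\eta\delta\sqrt{\frac{5C}M}.
\]
The last term is at most $\sqrt5\,\delta$.

\paragraph{Lower bound.}
Fix an algorithm, and now let $\delta$ denote its worst-case regret. Theorem~\ref{thm:rates} gives
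$\delta\gtrsim\eta\sqrt{\log(1/\eta)}\ge\eta$. We may assume $\delta<1/4$. It remains to prove that
$\delta\gtrsim C/B$ and $\delta^2\gtrsim\eta\sqrt{C/M}$.

\emph{Step 1: Reduction to ranks.}
We use Ramsey's theorem: if the $M$-element subsets of $\mathbb N$ are colored with finitely many
colors, then all $M$-element subsets of some infinite set have the same color.

Let $\mathcal Y=\{1,2,\dots\}$ and $\rhat(y)=1/y$. Fix $K\ge M$, and consider base policies that
are uniform on $K$ responses, so that every observed likelihood is $1/K$. We may draw $M$ responses
in advance and reveal them as requested. For an $M$-element set $D$, let $\omega_i(D)$ be the
probability that the algorithm returns the $i$-th best element of $D$ when it is given $D$ in
uniformly random order. Color $D$ by $(\lfloor K\omega_i(D)\rfloor)_{i\le M}$. Ramsey's theorem
gives a $K$-element set $A_K$ and a probability vector $\omega^K$ with
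$|\omega_i(D)-\omega^K_i|\le1/K$ for all $i$ and all $M$-element $D\subseteq A_K$. Pass to a
subsequence along which $\omega^K\to\omega$.

Let $\piref$ be uniform on $A_K$, and let $A_K(t)$ consist of its $\lfloor tK\rfloor$ best elements.
As $K\to\infty$, the $M$ draws are distinct with probability tending to one, and the number of them
in $A_K(t)$ converges in law to $\mathrm{Bin}(M,t)$. The probability that the output lies in $A_K(t)$
therefore converges to
\[
 H(t)=\sum_{i=1}^M\omega_i\,\mathbb P(\mathrm{Bin}(M,t)\ge i).
\]
The derivative $h=H'$ is a nonnegative combination of the functions $t^{i-1}(1-t)^{M-i}$. Since
$(1-1/M)^{M-1}\ge1/e$, we have $h(u)\le e\,h(v)$ whenever $u\le v\le1/M$. Writing
$H(t)/t=\int_0^1h(tz)\,dz$, we conclude that
\begin{equation}\label{eq:linear}
 H(p)\le eMp\,H(1/M)\qquad\text{for }p\le1/M.
\end{equation}

\emph{Step 2: Expected compute.}
Put $p=4\delta^2/V\le1/C$, and let $\rstar$ be the indicator of $A_K(p)$. This is a nondecreasing
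function of $\rhat$. By the equality case of \eqref{eq:envelope}, there are comparators with coverage
$C$ whose reward tends to $\phi(p)$. Moreover,
$\phi(p)\ge p+(1-p)\sqrt{Vp}\ge\sqrt{Vp}=2\delta$. Hence $H(p)\ge\delta$.

The algorithm can return an element of $A_K(p)$ only if it draws one. By Wald's identity, the expected
number of such draws is at most $Bp$. Thus $\delta\le Bp$, that is, $\delta\ge V/(4B)$. Since
$\delta<1/4$, this also shows that $M\ge2$.

\emph{Step 3: Worst-case compute.}
If $p\ge1/M$, then $\delta\gtrsim\sqrt{C/M}$. The same holds if $\eps^2M\ge1$, because
$\delta\gtrsim\eta$. In either case, multiplying by $\delta\gtrsim\eta$ gives the claim.

Otherwise, \eqref{eq:linear} gives $H(1/M)\ge\delta/(eMp)=V/(4eM\delta)$. Keep $\piref$ and $\rhat$,
but take
\[
 \rstar(y)=\eps\sqrt M\,\one\{y\notin A_K(1/M)\}\in[0,1].
\]
The constant link $g\equiv\eps\sqrt M$ has error at most $\eps$. Let the comparator be $\piref$
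conditioned on the complement of $A_K(1/M)$. Its coverage is at most $M/(M-1)\le C$. Letting
$K\to\infty$, we obtain
\[
 \delta\ge\eps\sqrt M\,H(1/M)\ge\frac{\eps V}{4e\sqrt M\,\delta},
\]
and so $\delta^2\gtrsim\eta\sqrt{C/M}$. \qed

\section{Proofs from Section~\ref{sec:itp}}

\subsection{Proof of Theorem~\ref{thm:itp}}

Fix a prompt. Let $h=(\rhat-\lambda)_+/\beta$ be the density of $\pi^\chi_\beta$. Extend $g$ to
$\mathbb R$ with slope one, and put $f=g\circ\rhat-g(\lambda)$ and $\Delta=\rstar-g\circ\rhat$. Since
$w$ and $h$ both have mean one,
\[
 \Reg=\E_{\piref}[(w-h)(f+\Delta)]
 \le\E_{\piref}\bigl[(w-h)f+\beta(w-h)^2\bigr]+\frac{\|\Delta\|^2}{4\beta}.
\]
We claim that, pointwise,
\begin{equation}\label{eq:pointwise}
 (w-h)f+\beta(w-h)^2\le\beta\,\Gamma_\kappa^2w^2.
\end{equation}
If $h=0$, then $f\le0$ and the left side is at most $\beta w^2$. If $h>0$, then $f=\theta\beta h$ for
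some $\theta\in[1,\kappa]$, and the left side equals $\beta(w-h)(w+(\theta-1)h)$. This is nonpositive
when $h\ge w$. When $h<w$, put $\bar\kappa=\max\{\kappa,2\}$. The AM--GM inequality gives
\[
 (w-h)(w+(\theta-1)h)
 \le\frac{[(\bar\kappa-1)(w-h)]\,[w+(\bar\kappa-1)h]}{\bar\kappa-1}
 \le\frac{\bar\kappa^2w^2}{4(\bar\kappa-1)}=\Gamma_\kappa^2w^2.
\]
This proves \eqref{eq:pointwise} and the bound on one prompt. The bound is linear in the coverage and
in the squared error, so it can be averaged over prompts.

For the sampled algorithm, let $\Phi(\lambda)=\E_{\piref}(\rhat-\lambda)_+/\beta$, and let
$\widehat\Phi$ be its empirical version. Define $\lambda_-<\lambda_+$ by $\Phi(\lambda_-)=2$ and
$\Phi(\lambda_+)=1/2$. Both are at least $-2\beta$, so the summands of $\widehat\Phi(\lambda_\pm)$ lie
in $[0,3/\beta]$. By the multiplicative Chernoff bounds,
$\widehat\Phi(\lambda_+)<1<\widehat\Phi(\lambda_-)$ except with probability $2e^{-N\beta/18}$. On this
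event, $\widehat\lambda\in(\lambda_-,\lambda_+)$ and $\Phi(\widehat\lambda)\in[1/2,2]$. Each fresh draw
is then accepted with probability $\beta\Phi(\widehat\lambda)/(1-\widehat\lambda)\ge\beta/6$, so all $N$
are rejected with probability at most $e^{-N\beta/6}$. Given $\widehat\lambda$, an accepted response has
law exactly $\pi^\chi_{\beta'}$, where $\beta'=\beta\Phi(\widehat\lambda)\in[\beta/2,2\beta]$. Apply the
first bound with $\beta'$, and bound the regret by one on the failure events. \qed

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

\paragraph{Part 1.}
Take the base policy of Appendix~\ref{app:stairs} with $\rho=1/2$ and
$m=\lfloor\log_2(1/(4\delta))\rfloor\ge1$. Use the scores $\rhat(y)=1/2+\eps y/(2m)$, and let $h$ be the
density of the algorithm's output.

For each $j$, the reward $\one\{y\ge j\}$ and the comparator $1+\sqrt V\psi_j$ form a perfectly ranked
instance. Therefore
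\[
 \sqrt{p_j(1-p_j)}\,\bigl(\sqrt V-\langle h,\psi_j\rangle\bigr)\le\delta.
\]
Since $\sqrt{p_j(1-p_j)}=(1-p_j)2^{-j}/\sqrt V\ge2\delta/\sqrt V$, we get
$\langle h,\psi_j\rangle\ge\sqrt V/2$ for every $j$.

Now let $a=\eps\sqrt m/4$ and $\rstar=1/2-a\Psi/m$. By \eqref{eq:psi},
$|\Psi|\le2^{m+1}\sqrt V$, so $a|\Psi|/m\le\eta/(8\delta)\le1/8$ and $\rstar$ lies in $[0,1]$. By
\eqref{eq:sigma}, $\|\rstar-\rhat\|\le a\sigma+\eps/2\le\eps$. On this calibrated instance,
\[
 J(\piref)-J(\widehat\pi)=\frac am\langle h,\Psi\rangle\ge\frac{a\sqrt V}2=\frac{\eps\sqrt{mV}}8.
\]

\paragraph{Part 2.}
On a perfectly ranked instance, the returned response has true reward at least that of the response
from \RBoN. Theorem~\ref{thm:rbon} with zero error gives regret at most $4\delta$.

On a calibrated instance, let $h_1$ and $h_2$ be the densities on $\mathcal Y$ of $\pi^\chi_\beta$ and
\RBoN, and let $h$ be that of the returned response. Then $0\le h\le h_1+h_2$ and
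$\langle h,\rhat\rangle\ge\langle h_1,\rhat\rangle$. Pointwise,
$(w-h_1)(\rhat-\lambda)\le\beta(w-h_1)h_1\le\frac\beta2(w^2-h_1^2)$. Hence
\[
 \Reg\le\frac\beta2\bigl(C-\|h_1\|^2\bigr)+\eps\bigl(\sqrt C+\|h_1\|+\|h_2\|\bigr)
 \le\frac{\beta C}2+\frac{\eps^2}{2\beta}+\eta+\eps\|h_2\|=2\eta+\eps\|h_2\|.
\]
Finally, $h_2$ is the average over $\zeta$ of the quantile density of \RBoN. Jensen's inequality and
\eqref{eq:hnorm} give $\|h_2\|^2\le C(2+5\log(1/\delta))$. \qed

\end{document}
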